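# Tight Partition Size for the Optimal Margin Distribution Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Optimal margin Distribution Machine* (ODM) is trained at scale by dividing the data into parts whose local problems imitate the global one. This paper asks how small the parts can be under the best possible partition strategy. Let $\Lambda$ be the condition parameter of ODM, and require each local objective to be within a factor $1\pm\varepsilon$ of the global objective at every classifier. When ODM reduces to least squares, the solution of the Kadison–Singer problem gives parts of size $O(\Lambda/\varepsilon^2)$. We show that this fails once ODM tolerates small deviations from the margin mean. For any fixed positive tolerance, the optimal size is $\Theta(\Lambda\log\Lambda/\varepsilon^2)$, for all $\varepsilon$ from $1/2$ down to an inverse power of $\Lambda$. The upper bound depends on neither the dimension nor the number of parts. The lower bound holds for linear and RBF kernels, even for one arbitrarily chosen and reweighted part. Thus, in the worst case, no strategy halves the data more accurately than a random split, up to a constant factor.

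## 1 Introduction

Margin theory relates generalization to the whole distribution of margins [Gao and Zhou, 2013]. ODM [Zhang and Zhou, 2019] turns this into an objective, which penalizes a margin quadratically when it deviates from the margin mean by more than a tolerance $\theta$. To train it on large data, Wang *et al.* [2023] propose the scalable ODM (SODM). It splits the data by stratified sampling, solves a local ODM on each part, and merges the parts along a tree. The purpose of stratification is to make each local problem resemble the global one. Their analysis leaves aside how small such parts can be, and how much a better strategy could gain.

Earlier work bearing on this question falls into three groups. The first group designs partitions for kernel machines, e.g., by clustering [Hsieh *et al.*, 2014] or by preserving the data distribution [Singh *et al.*, 2017]. The second group studies random samples and coresets. Srebro *et al.* [2010] prove relative deviation bounds for smooth losses, with a $\log^3$ factor. Curtin *et al.* [2019], Mai *et al.* [2021] and Alishahi *et al.* [2026] treat regularized Lipschitz losses, where upper and lower bounds match up to polylogarithmic factors. For margin bounds, a logarithm is known to be necessary when the sample is i.i.d. [Grønlund *et al.*, 2020; Larsen and Schalburg, 2025], but this does not constrain a designed subset. The third group removes the logarithm of random sampling by design. This has been done for quadratic forms, by weighted subsets [Batson *et al.*, 2012] and by partitions [Marcus *et al.*, 2015], and recently for $\ell_1$ norms [Reis and Rothvoss, 2026].

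The loss of ODM is piecewise quadratic, so the third group suggests that a good partition should remove the logarithm here too. We show that it cannot. Our contributions are as follows.

1. Every data set can be split into parts of size $O(\Lambda\varepsilon^{-2}\log(\Lambda/\varepsilon))$ that all preserve the objective.
2. For positive tolerance, some data sets need $\Omega(\Lambda\varepsilon^{-2}\log\Lambda)$ instances in every weighted subset that preserves the objective. To our knowledge, this is the first proof that the logarithm is necessary for arbitrary dimension-free coresets of a smooth convex margin loss.
3. Any summary of the objective, in any format, needs $\Omega(\Lambda\varepsilon^{-2}\log^2\Lambda)$ bits, even when the instances come from a known set of polynomial size.

Section 2 fixes the setting, Section 3 presents the results with proof sketches, and Section 4 concludes. Complete proofs are in Appendix A.

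## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. Vectors are bold, $\circ$ is the entrywise product, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. The kernel $\kappa$ has feature map $\phi$ into a Hilbert space $\mathbb H$. We assume $\|\phi(\boldsymbol x)\|\le1$, since any other bound can be absorbed into $\lambda$ below.

### 2.1 Optimal Margin Distribution Machine

Fix $\lambda>0$, $\theta\in[0,1)$ and $\upsilon\in[0,1]$. Put $\Lambda=\lambda/(1-\theta)^2$ and assume $\Lambda\ge1$. After the slack variables are eliminated, ODM on $\mathcal D=\{(\boldsymbol x_i,y_i)\}_{i\in[M]}$ minimizes

$$
p(\boldsymbol w)=\frac12\|\boldsymbol w\|^2+\frac{\Lambda}{2M}\sum_{i\in[M]}\ell\big(y_i\langle \boldsymbol w,\phi(\boldsymbol x_i)\rangle\big),\qquad
\ell(t)=(1-\theta-t)_+^2+\upsilon\,(t-1-\theta)_+^2 .
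$$

The case $\theta=0,\upsilon=1$ is least squares. The case $\upsilon=0$ is, after rescaling $\boldsymbol w$, the SVM with squared hinge loss.

### 2.2 Faithful Partitions

A *weighted subset* is a vector $\boldsymbol\omega\in\mathbb R_+^M$, and its *size* is its number of nonzero entries. Its objective $p_{\boldsymbol\omega}$ is obtained by replacing the weight $1/M$ of instance $i$ with $\omega_i$. Its *distortion* is

$$
\sup_{\boldsymbol w\in\mathbb H}\ \frac{|p_{\boldsymbol\omega}(\boldsymbol w)-p(\boldsymbol w)|}{p(\boldsymbol w)},
$$

and it is *$\varepsilon$-faithful* if the distortion is at most $\varepsilon$. The local objective $p_k$ on a part $\mathcal D_k$ of size $m$ corresponds to weights $1/m$ on $\mathcal D_k$. A partition is $\varepsilon$-faithful if all of its parts are.

Faithfulness controls the gaps in both optimal value and solution. If $\boldsymbol w_k$ and $\boldsymbol w^\star$ minimize $p_k$ and $p$, then the definition and strong convexity give

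$$
|p_k(\boldsymbol w_k)-p(\boldsymbol w^\star)|\le\varepsilon\, p(\boldsymbol w^\star),\qquad
\|\boldsymbol w_k-\boldsymbol w^\star\|^2\le\frac{4\varepsilon}{1-\varepsilon}\,p(\boldsymbol w^\star).
$$

It is stronger than these two inequalities. For example, it persists when $\lambda$ is decreased, or when constraints or nonnegative penalties are added after the data have been distributed.

## 3 Main Results

We consider the merge tree of SODM with binary merging, so there are $K=2^L$ parts of size $m=M/K$.

### 3.1 Partition Strategy

Algorithm 1 builds the tree from the root. It serves as an existence argument, and we do not claim that its selection step is efficient.

> **Algorithm 1** Recursive halving
>
> **Input:** Data set $\mathcal D$ of size $2^Lm$. **Output:** $2^L$ parts of size $m$.
>
> 1. Start with the single part $\mathcal D$.
> 2. Repeat $L$ times: split every current part into two equal halves, choosing the split of least distortion relative to that part.
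> 3. Return the parts.

**Theorem 1.** *A uniformly random halving of $n$ instances, $n$ even, has expected distortion at most $C\sqrt{\Lambda\log n/n}$. Consequently, if $0<\varepsilon\le1/2$ and*

$$
m\ \ge\ C\,\Lambda\,\varepsilon^{-2}\log(\Lambda/\varepsilon),
$$

*then every part created by Algorithm 1, at every level, is $\varepsilon$-faithful for $\mathcal D$.*

*Proof sketch.* We approximate each classifier by minimizing a homogenized objective under more and more margin constraints. Strong convexity gives all the steps of this sequence one common budget, and chaining along it loses only one logarithm. The distortions of the levels then decrease geometrically toward the root. See Appendix A.2.

The key estimate is a version of Rudelson's [1999] inequality for one-sided squares. Sharing a convexity budget among scales is an idea that goes back to Talagrand; see Guédon and Rudelson [2007] and van Handel [2018].

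### 3.2 Lower Bound

The next theorem shows that the logarithm cannot be avoided. Write $\Gamma=\theta^2\Lambda$.

**Theorem 2.** *Let $\kappa$ be the linear kernel or the RBF kernel $\exp(-\|\boldsymbol x-\boldsymbol z\|^2/2)$. Suppose $\Gamma\ge C$ and $\Gamma^{-1/10}\le\varepsilon\le1/2$. There is a set $\mathcal V$ of at most $\Gamma^2$ labeled unit vectors in dimension $O(\log\Gamma)$, and a power of two*

$$
M=\Theta\big(\Gamma\,\varepsilon^{-2}\log\Gamma\big),
$$

*with the following properties. All constants are absolute.*

*(a) Some data set $\mathcal D\subseteq\mathcal V$ of size $M$ has no $\varepsilon$-faithful weighted subset of size at most $M/2$.*

*(b) Let $\varepsilon\le1/40$. Suppose each data set $\mathcal D\subseteq\mathcal V$ of size $M$ is encoded by a bit string from which $p(\boldsymbol w)$ can be recovered within a factor $1\pm\varepsilon$ for all $\boldsymbol w$. Then some string has length at least $c\,\Gamma\varepsilon^{-2}\log^2\Gamma$.*

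*Proof sketch.* The set $\mathcal V$ consists of the points of a point–line configuration over a function field. Each line has a classifier of bounded norm whose loss is constant on the line and zero elsewhere, because all other margins fall within the tolerance. For a random set $R$ of points, give the line $e$ a weight proportional to $(1-\eta)^{|R\cap e|}$, where $\eta$ is of order $\varepsilon$. These weighted lines cover all points almost equally, except that the points of $R$ are covered less by a factor $1-\eta$. Hence approximate objective values identify most of $R$, and a counting argument shows that half of $R$ cannot carry this much information. See Appendix A.3.

Two ideas here come from recent work. Goh and Hatami [2026] use number fields to build dense point–line incidences with constant randomized communication cost, hence constant margin. Our configuration is a function field analogue of theirs. Hoshen and Samotij [2026] prove the optimal lower bound on $\varepsilon$-nets for lines, using the near-regularity of the lines that avoid a random set. That corresponds to $\eta=1$ above. Taking $\eta<1$ is what produces the factor $\varepsilon^{-2}$ together with the logarithm.

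For any $m\le M/2$, repeat every instance of the data set in (a) $m$ times. The objective is unchanged, the new size is $m$ times a power of two, and no part of size $m$ is $\varepsilon$-faithful. Together with Theorem 1, this answers our question.

**Corollary 3.** *Fix $\theta\in(0,1)$ and $\upsilon\in[0,1]$. For large $\Lambda$ and $(\theta^2\Lambda)^{-1/10}\le\varepsilon\le1/2$, the least part size at which $\varepsilon$-faithful partitions always exist is $\Theta(\Lambda\log\Lambda/\varepsilon^2)$, with constants depending only on $\theta$.*

On the data set in (a), every halving has distortion above $\varepsilon$, while a random halving has expected distortion $O(\varepsilon/\theta)$. For fixed $\theta$, no choice of landmarks, strata or weights gains more than a constant factor there.

### 3.3 The Least Squares Case

For comparison, we record what the Kadison–Singer theorem gives without the tolerance. This is a direct consequence of known results, derived in Appendix A.4.

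**Proposition 4.** *If $\theta=0$ and $\upsilon=1$, then Algorithm 1 is $\varepsilon$-faithful as soon as $m\ge C\Lambda/\varepsilon^2$.*

Thus parts of size $O(\Lambda/\varepsilon^2)$ can preserve the regularized mean squared deviation of the margins from $1$. They cannot always do so once deviations below $\theta$ are ignored.

## 4 Conclusion

We determined, up to a constant factor, how small the parts of a distributed ODM can be while each local objective approximates the global one. A positive tolerance forces exactly one logarithmic factor, which least squares avoids. The bounds are worst-case and their constants are large, so they are compatible with practical gains from stratification. The lower bound concerns whole objectives and does not apply when only the minimizers must be close. Future work includes the transition as $\theta\to0$, accuracies below the range of Theorem 2, and an efficient version of Algorithm 1.

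## A Theoretical Proof

### A.1 Preliminaries

We use the following known results.

**Fact 1** (Gaussian concentration). If $Z$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\Pr(Z>\mathbb EZ+at)\le\exp(-t^2/2)$ for $t\ge0$.

**Fact 2** (Marcinkiewicz–Zygmund). If $Y_1,\dots,Y_Q$ are i.i.d. with mean $1$ and $j\ge2$, then $\mathbb E|Q^{-1}\sum_iY_i-1|^j\le C_jQ^{-j/2}\,\mathbb E|Y_1-1|^j$, where $C_j$ depends only on $j$.

**Fact 3** [Ogg, 1974; Tsfasman *et al.*, 1982]. For every prime $N\ne19$, the modular curve $X_0(N)$ over $\mathbb F_{19^2}$ is smooth, projective and geometrically irreducible. It has genus at most $(N+1)/12$ and at least $18(N+1)/12$ rational points.

**Fact 4** (Riemann–Roch). Let $P$ be a rational point on such a curve of genus $g$. Let $\mathcal L(t)$ be the space of rational functions with a pole of order at most $t$ at $P$ and no other pole. Then $\dim\mathcal L(t)\ge t+1-g$, with equality if $t\ge2g-1$. A nonzero member of $\mathcal L(t)$ has at most $t$ zeros.

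**Fact 5** ([Marcus *et al.*, 2015], in the higher rank form of M. Cohen and of Brändén [2018]). Let $\mathbf X_i$ be finitely many independent, finitely supported, positive semidefinite random matrices with $\sum_i\mathbb E\mathbf X_i=\mathbf I$ and $\mathbb E\operatorname{tr}\mathbf X_i\le a$. Then $\|\sum_i\mathbf X_i\|\le(1+\sqrt a)^2$ with positive probability.

We also need a lower bound on the objective. Every margin is at most $\|\boldsymbol w\|$ and $\Lambda\ge1$, so

$$
2p(\boldsymbol w)\ge\|\boldsymbol w\|^2+(1-\theta-\|\boldsymbol w\|)_+^2\ge(1-\theta)^2/2. \tag{1}
$$

### A.2 Proof of Theorem 1

**Lemma 5.** *Let $n\ge2$, and let $\boldsymbol\psi_1,\dots,\boldsymbol\psi_n$ be vectors in a Hilbert space with $\|\boldsymbol\psi_i\|^2\le\delta$. Put $F(\boldsymbol w)=\|\boldsymbol w\|^2+\sum_i\langle\boldsymbol w,\boldsymbol\psi_i\rangle_+^2$. For independent uniform signs $\sigma_i$,*

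$$
\mathbb E\sup_{\boldsymbol w\ne\boldsymbol 0}\frac{\big|\sum_i\sigma_i\langle\boldsymbol w,\boldsymbol\psi_i\rangle_+^2\big|}{F(\boldsymbol w)}\le C\sqrt{\delta\log n}.
$$

*Proof.* The ratio is at most $1$, so assume $0<\delta\le1$. We may work in the span of the $\boldsymbol\psi_i$. Write $\Psi\boldsymbol w=(\langle\boldsymbol w,\boldsymbol\psi_i\rangle)_i$ and $\boldsymbol h(\boldsymbol w)=(\Psi\boldsymbol w)_+$. By Jensen's inequality, the signs can be replaced with a standard Gaussian vector $\boldsymbol g$ at the cost of a factor $\sqrt{\pi/2}$. By homogeneity and symmetry, it then suffices to bound

$$
\mathbb E\sup_{F(\boldsymbol w)\le1}\langle\boldsymbol g,\boldsymbol h(\boldsymbol w)\circ\boldsymbol h(\boldsymbol w)\rangle .
$$

All real $s,t$ satisfy $s_+^2\ge t_+^2+2t_+(s-t)+(s_+-t_+)^2$. Hence, if $\boldsymbol z$ minimizes $F$ on a closed convex set containing $\boldsymbol v$, first order optimality gives

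$$
F(\boldsymbol v)-F(\boldsymbol z)\ge\|\boldsymbol v-\boldsymbol z\|^2+\|\boldsymbol h(\boldsymbol v)-\boldsymbol h(\boldsymbol z)\|^2. \tag{2}
$$

*Step 1: a sequence of approximations.* Fix $\boldsymbol w$ with $F(\boldsymbol w)\le1$. Put $\gamma=\sqrt\delta/n$ and $\boldsymbol z_0=\boldsymbol 0$. Given $\boldsymbol z_k$, choose $(i,s)\in[n]\times\{\pm1\}$ maximizing $s\langle\boldsymbol w-\boldsymbol z_k,\boldsymbol\psi_i\rangle$. Let $r_k$ be this maximum rounded up to a multiple of $\gamma$. Add the constraint

$$
s\langle\boldsymbol z,\boldsymbol\psi_i\rangle\ge\gamma\lfloor s\langle\boldsymbol w,\boldsymbol\psi_i\rangle/\gamma\rfloor,
$$

and let $\boldsymbol z_{k+1}$ be the unique minimizer of $F$ under all constraints added so far.

The vector $\boldsymbol w$ is always feasible, so $F(\boldsymbol z_k)$ is nondecreasing and at most $1$. Each constraint is one of at most $2n(2n+1)\le n^5$ possibilities, and $r_k\in\{0,\gamma,\dots,2n\gamma\}$. The new constraint forces $s\langle\boldsymbol z_{k+1}-\boldsymbol z_k,\boldsymbol\psi_i\rangle\ge r_k-2\gamma$. By (2),

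$$
r_k\le2\gamma+\sqrt{\delta\,\big(F(\boldsymbol z_{k+1})-F(\boldsymbol z_k)\big)} .
$$

Let $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$, put

$$
a_j=\sqrt{F(\boldsymbol z_{2^{j+1}})-F(\boldsymbol z_{2^j})},\qquad b_j=a_j+2^{1-j/2}.
$$

Then $\sum_ja_j^2\le1$. By averaging, and since $\gamma\le\sqrt\delta\,2^{-j}$, some $k_j\in[2^j,2^{j+1})$ has $r_{k_j}\le\sqrt\delta\,2^{-j/2}b_j$. Set $k_{-1}=0$ and $b_{-1}=1$, and note that $r_0\le\sqrt\delta$. Define

$$
\boldsymbol h_j=\boldsymbol h(\boldsymbol z_{k_j}),\qquad R_j=\max(r_{k_j},r_{k_{j-1}}),\qquad B_j=b_j+b_{j-1}.
$$

The feasible sets are nested, so (2) applies to $\boldsymbol z_{k_{j-1}}$ and $\boldsymbol z_{k_j}$. We obtain

$$
\|\boldsymbol h_j-\boldsymbol h_{j-1}\|\le B_j,\qquad R_j\le\sqrt{2\delta}\,2^{-j/2}B_j,\qquad\sum_{j=0}^JB_j^2\le76. \tag{3}
$$

*Step 2: telescoping tangents.* Let $\boldsymbol t_j=2\boldsymbol h_j\circ\Psi\boldsymbol w-\boldsymbol h_j\circ\boldsymbol h_j$. Entrywise, this is the tangent of $t\mapsto t_+^2$ at $\Psi\boldsymbol z_{k_j}$, evaluated at $\Psi\boldsymbol w$. Thus $\boldsymbol t_{-1}=\boldsymbol0$, and every entry of $\boldsymbol h(\boldsymbol w)\circ\boldsymbol h(\boldsymbol w)-\boldsymbol t_J$ lies between $0$ and $r_{k_J}^2\le18\delta/n$. Moreover,

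$$
\boldsymbol t_j-\boldsymbol t_{j-1}=(\boldsymbol h_j-\boldsymbol h_{j-1})\circ(2\Psi\boldsymbol w-\boldsymbol h_j-\boldsymbol h_{j-1}). \tag{4}
$$

Suppose $\boldsymbol h_j$ and $\boldsymbol h_{j-1}$ differ in entry $i$. One of these two entries is then positive, so $[\Psi\boldsymbol w]_i\ge-R_j$. If the other is zero, then also $[\Psi\boldsymbol w]_i\le R_j$. In either case $[\Psi\boldsymbol w]_i$ is within $R_j$ of both entries. Therefore

$$
\|\boldsymbol t_j-\boldsymbol t_{j-1}\|\le2R_j\|\boldsymbol h_j-\boldsymbol h_{j-1}\|. \tag{5}
$$

*Step 3: a union bound.* As $\boldsymbol w$ varies, the triple $(\boldsymbol h_j,\boldsymbol h_{j-1},R_j)$ takes at most $(n^{5\cdot2^{j+1}})^2(2n+1)\le n^{23\cdot2^j}$ values. For one such value $\tau=(\boldsymbol h,\boldsymbol h',R)$, let $Z_{j,\tau}$ be the supremum of $\langle\boldsymbol g,\boldsymbol t_j-\boldsymbol t_{j-1}\rangle$ over all $\boldsymbol w$ that produce $\tau$ at level $j$. The part of (4) not involving $\boldsymbol w$ contributes mean zero, so

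$$
\mathbb EZ_{j,\tau}\le2\,\mathbb E\Big\|\sum_ig_i(h_i-h_i')\boldsymbol\psi_i\Big\|\le2\sqrt\delta\,\|\boldsymbol h-\boldsymbol h'\|.
$$

By (5), $Z_{j,\tau}$ is $2R\|\boldsymbol h-\boldsymbol h'\|$-Lipschitz in $\boldsymbol g$. Let $G\ge0$ be the least number such that

$$
Z_{j,\tau}\le\mathbb EZ_{j,\tau}+2R\|\boldsymbol h-\boldsymbol h'\|\,2^{j/2}G\qquad\text{for all }j,\tau .
$$

Fact 1 gives $\Pr(G>t)\le\sum_{j\ge0}\exp\big(2^j(23\log n-t^2/2)\big)$, hence $\mathbb EG\le C\sqrt{\log n}$. Summing over $j$ and using (3), every $\boldsymbol w$ with $F(\boldsymbol w)\le1$ satisfies

$$
\begin{aligned}
\langle\boldsymbol g,\boldsymbol h(\boldsymbol w)\circ\boldsymbol h(\boldsymbol w)\rangle
&\le2\sqrt\delta\sum_jB_j+2\sqrt{2\delta}\,G\sum_jB_j^2+\frac{18\delta}n\|\boldsymbol g\|_1\\
&\le C\sqrt\delta\,\big(\sqrt{J+1}+G+\|\boldsymbol g\|_1/n\big).
\end{aligned}
$$

The last expression does not depend on $\boldsymbol w$, and its expectation is at most $C\sqrt{\delta\log n}$. ∎

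*Proof of Theorem 1.* Consider $n$ instances with objective $p$. Pair them uniformly at random, and split each pair by a fair coin. This produces a uniformly random halving. Let $\sigma_i=\pm1$ record the half containing instance $i$. The objectives of the two halves are

$$
p(\boldsymbol w)\pm\frac\Lambda{2n}\sum_i\sigma_i\,\ell\big(y_i\langle\boldsymbol w,\phi(\boldsymbol x_i)\rangle\big). \tag{6}
$$

We write each of the two terms of $(\Lambda/n)\ell$ as $\langle\widetilde{\boldsymbol w},\boldsymbol\psi_i\rangle_+^2$, with $\|\boldsymbol\psi_i\|^2\le\delta=2\Lambda/n$.

- For the first term, take $\boldsymbol\psi_i=\sqrt{\Lambda/n}\,(-y_i\phi(\boldsymbol x_i),1)$ and $\widetilde{\boldsymbol w}=(\boldsymbol w,1-\theta)$. By (1), $F(\widetilde{\boldsymbol w})\le6p(\boldsymbol w)$.
- For the second term, take $\boldsymbol\psi_i=\sqrt{\upsilon\Lambda/n}\,(y_i\phi(\boldsymbol x_i),-1)$ and $\widetilde{\boldsymbol w}=(\boldsymbol w,1+\theta)$. This term vanishes unless $\|\boldsymbol w\|>1+\theta$, in which case $F(\widetilde{\boldsymbol w})\le4p(\boldsymbol w)$.

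Given the pairing, the signs of the first members of the pairs are independent, and so are those of the second members. Apply Lemma 5 to each term and each of these two groups, setting the vectors of the other group to zero, which only decreases $F$. The expected distortion is therefore at most $C\sqrt{\Lambda\log n/n}$.

Algorithm 1 thus splits each part of size $2^jm$ with distortion at most $\varepsilon_j=C\sqrt{\Lambda\log(2^jm)/(2^jm)}$. If the constant in the assumption on $m$ is large enough, then

$$
\sum_{j\ge1}\varepsilon_j\le C\sqrt{\Lambda\log(2m)/m}\le\varepsilon/2 .
$$

The ratio of any local objective to the global one lies between $\prod_j(1-\varepsilon_j)\ge1-\varepsilon$ and $\prod_j(1+\varepsilon_j)\le\exp(\varepsilon/2)\le1+\varepsilon$. ∎

### A.3 Proof of Theorem 2

Throughout, $q=19^2$. We first construct the configuration.

**Lemma 6.** *Let $H=q^s$ for an integer $s\ge10$. There are an integer $Q\in[H^{1/3},H]$, a set $\mathcal V$ of $QH$ points, and a family of $QH$ subsets of $\mathcal V$, called lines, with the following properties.*

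*(i) Each line has $Q$ points, each point lies on $Q$ lines, and two distinct lines share at most one point.*

*(ii) There are distinct unit vectors $\boldsymbol x_v\in\mathbb R^{3sq^2}$, $v\in\mathcal V$, such that for either kernel of Theorem 2, each line $e$ has a classifier $\boldsymbol w_e$ with*

$$
\|\boldsymbol w_e\|^2\le12q^2,\qquad\ell\big(\langle\boldsymbol w_e,\phi(\boldsymbol x_v)\rangle\big)=4\theta^2\,1_{v\in e}\quad\text{for all }v\in\mathcal V .
$$

*Proof.* Choose a prime $N\in(2s,4s)$. The curve of Fact 3 has genus $g\le s/3$ and distinct rational points $P,P_1,\dots,P_{3s}$. Put $t=s+g-1$, $A=\mathcal L(\lfloor t/2\rfloor)$ and $B=\mathcal L(t)$. By Fact 4, $\dim B=s$ and $\dim A\ge(s-g)/2\ge s/3$. So $|B|=H$, and $Q=|A|$ lies in $[H^{1/3},H]$. A product of two members of $A$ lies in $B$.

Let $\mathcal V=A\times B$. For $(\alpha,\beta)\in A\times B$, define the line $\{(a,\alpha a+\beta):a\in A\}$. A point $(a,b)$ lies on exactly one line for each $\alpha\in A$, since $b-\alpha a\in B$. Two distinct lines meet at most once because the rational functions form a field. This proves (i).

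Index the coordinates by $(i,u,u')\in[3s]\times\mathbb F_q\times\mathbb F_q$. For $v=(a,b)$, let $\boldsymbol x_v$ equal $(3s)^{-1/2}$ at the coordinates $(i,a(P_i),b(P_i))$ and zero elsewhere. These unit vectors are distinct, since $t<3s$. For the line $e$ given by $(\alpha,\beta)$, define

$$
[\boldsymbol u_e]_{(i,u,u')}=(3s)^{-1/2}\big(1+\theta-4\theta\cdot1_{u'=\alpha(P_i)u+\beta(P_i)}\big).
$$

Then $\|\boldsymbol u_e\|^2\le4q^2$ and $\langle\boldsymbol u_e,\boldsymbol x_v\rangle=1+\theta-4\theta f$, where $f$ is the fraction of the $P_i$ at which $b-\alpha a-\beta$ vanishes.

If $v\in e$, then $f=1$, the margin is $1-3\theta$, and the loss is $4\theta^2$. Otherwise $b-\alpha a-\beta$ is a nonzero member of $B$, so $f\le t/(3s)\le1/2$. The margin then lies in $[1-\theta,1+\theta]$, and the loss is zero.

For the linear kernel take $\boldsymbol w_e=\boldsymbol u_e$. On the unit sphere, the RBF kernel equals $\exp(-1)\sum_{j\ge0}\langle\boldsymbol x,\boldsymbol z\rangle^j/j!$, so it has a feature map with $\exp(-1/2)\,\boldsymbol x$ as an orthogonal summand. The same margins are therefore realized with squared norm at most $3\|\boldsymbol u_e\|^2$. ∎

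**Parameters.** Label every $\boldsymbol x_v$ with $+1$. (The classes can be balanced by replacing some $(\boldsymbol x_v,+1)$ with $(-\boldsymbol x_v,-1)$, which leaves the margins above unchanged.) Let $H$ be the largest power of $q$ not exceeding $\Gamma/(30q^2)$. Put

$$
\bar\varepsilon=\min(\varepsilon,1/40),\qquad\eta=40\bar\varepsilon .
$$

Let $M$ be the largest power of two not exceeding $H\log H/(144\eta)^2$, and let $\rho=M/(QH)$. For large $\Gamma$, the dimension, $|\mathcal V|$ and $M$ are as stated in the theorem, and

$$
\bar\varepsilon\ge H^{-1/8},\qquad\rho\le H^{-1/12}\log H. \tag{7}
$$

For weights $\omega$ on $\mathcal V$, write $\omega(e)=\sum_{v\in e}\omega(v)$. A data set $R\subseteq\mathcal V$ of size $M$ corresponds to the weights $\mu_R=1_R/M$. Lemma 6 gives

$$
\frac H{2\Gamma}\,p_\omega(\boldsymbol w_e)=\nu_e+H\omega(e),\qquad\text{where }\ \nu_e=\frac{H\|\boldsymbol w_e\|^2}{4\Gamma}\le\frac1{10}. \tag{8}
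$$

For $R\subseteq\mathcal V$, define weights on lines and loads on points by

$$
W_R(e)=\frac{(1-\eta)^{|R\cap e|}}{(1-\rho\eta)^{Q-1}},\qquad d_R(v)=\frac1Q\sum_{e\ni v}W_R(e),
$$

with $0^0=1$. Call $R$ *regular* if $|R|=M$ and

$$
(1-\bar\varepsilon)(1-\eta1_{v\in R})\le d_R(v)\le(1+\bar\varepsilon)(1-\eta1_{v\in R})\qquad\text{for all }v\in\mathcal V. \tag{9}
$$

**Lemma 7.** *For large $\Gamma$, at least half of the $M$-subsets of $\mathcal V$ are regular.*

*Proof.* First let $R$ contain each point independently with probability $\rho$. Fix $v$. For $e\ni v$, put

$$
Y_e=\frac{(1-\eta)^{|R\cap(e\setminus\{v\})|}}{(1-\rho\eta)^{Q-1}} .
$$

The sets $e\setminus\{v\}$ are disjoint, so the $Y_e$ are i.i.d. with mean $1$. Also $d_R(v)=(1-\eta1_{v\in R})\,Q^{-1}\sum_{e\ni v}Y_e$.

Take $j=144$. We have $(1-\eta)^j\le1-j\eta+j^2\eta^2/2$, and $1-x\ge\exp(-x-x^2)$ for $x\in[0,1/2]$. Hence

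$$
\mathbb EY_e^j=\Big(\frac{1-\rho+\rho(1-\eta)^j}{(1-\rho\eta)^j}\Big)^{Q-1}\le\exp(j^2\eta^2\rho Q)\le H,
$$

where the last step is the choice of $M$. By (7), $\bar\varepsilon\sqrt Q\ge H^{1/24}$. Fact 2 and Markov's inequality show that (9) fails at $v$ with probability at most

$$
C(\bar\varepsilon\sqrt Q)^{-144}(H+1)\le CH^{-5}.
$$

There are at most $H^2$ points, so (9) fails somewhere with probability at most $CH^{-3}$. Since $M$ is the mode of $|R|$, we have $\Pr(|R|=M)\ge1/(H^2+1)$. Conditioned on this event, $R$ is a uniform $M$-subset, and (9) fails with probability at most $C/H$. ∎

Call two $M$-subsets *near* if they share more than $3M/4$ points. A set near $R$ is specified by a subset of $R$ and fewer than $M/4$ further points. Standard binomial estimates and Lemma 7 give

$$
\#\{\text{sets near a given set}\}\le T:=2^M(11/\rho)^{M/4},\qquad\#\{\text{regular sets}\}\ge\tfrac12\rho^{-M}. \tag{10}
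$$

**Lemma 8.** *For large $\Gamma$, there is a regular set $R$ such that every $S\subseteq R$ with $|S|\le M/2$ is contained in a regular set $R'$ that is not near $R$.*

*Proof.* Suppose not. Then every regular $R$ has a subset $S(R)$, which we may enlarge to size exactly $M/2$, all of whose regular supersets are near $R$. Regular sets with the same $S(R)$ are pairwise near, so there are at most $T$ of them. There are at most $(6/\rho)^{M/2}$ subsets of $\mathcal V$ of size $M/2$. By (10),

$$
\tfrac12\rho^{-M}\le(6/\rho)^{M/2}\,2^M(11/\rho)^{M/4}.
$$

This bounds $1/\rho$ by an absolute constant, contradicting (7). ∎

Let $\mathbb E_e$ denote the average over all $QH$ lines. For any weights $\omega$ and any regular $R'$, double counting gives

$$
\mathbb E_e[H\omega(e)]=\omega(\mathcal V),\qquad\mathbb E_e[W_{R'}(e)\,H\omega(e)]=\sum_v\omega(v)\,d_{R'}(v). \tag{11}
$$

Taking $\omega$ uniform on $\mathcal V$ shows that $\mathbb E_eW_{R'}(e)\le1+\bar\varepsilon$. If $R$ is not near $R'$, then (9) and (11) give

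$$
\mathbb E_e[W_{R'}(e)\,H\mu_R(e)]\ge(1-\bar\varepsilon)(1-3\eta/4). \tag{12}
$$

*Proof of Theorem 2(a).* Let $\mathcal D$ be the set $R$ of Lemma 8. Suppose $\omega$ is $\varepsilon$-faithful with support $S\subseteq R$ of size at most $M/2$, and take $R'\supseteq S$ from that lemma.

First let $\varepsilon\le1/40$, so that $\eta=40\varepsilon$. By (8), every line satisfies

$$
|H\omega(e)-H\mu_R(e)|\le\varepsilon\big(H\mu_R(e)+1/10\big).
$$

Averaging uniformly gives $\omega(\mathcal V)\le1+2\varepsilon$. Now average with the weights $W_{R'}$. Since $S\subseteq R'$, relations (9), (11) and (12) yield

$$
(1+2\varepsilon)(1+\varepsilon)(1-40\varepsilon)\ \ge\ \mathbb E_e[W_{R'}(e)\,H\omega(e)]\ \ge\ (1-\varepsilon)^2(1-30\varepsilon)-\varepsilon .
$$

The left side is at most $1-36\varepsilon$ and the right side is at least $1-33\varepsilon$, a contradiction.

Next let $\varepsilon>1/40$, so that $\eta=1$. Then $W_{R'}$ is supported on lines that miss $R'$, and these have $\omega(e)=0$. By (12), one of them has

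$$
H\mu_R(e)\ge\frac{1-\bar\varepsilon}{4(1+\bar\varepsilon)}>\frac15 .
$$

For this line, (8) gives $p_\omega(\boldsymbol w_e)\le p(\boldsymbol w_e)/3$. This contradicts $\varepsilon\le1/2$. ∎

*Proof of Theorem 2(b).* If regular sets $R$ and $R'$ have the same string, then $(1-\varepsilon)p_{\mu_R}(\boldsymbol w_e)\le(1+\varepsilon)p_{\mu_{R'}}(\boldsymbol w_e)$ for every line $e$. Suppose they are not near. Averaging with the weights $W_{R'}$ and using (8), (9), (11) and (12), we get

$$
(1-\varepsilon)^2(1-30\varepsilon)\le(1+\varepsilon)^2(1-40\varepsilon)+\varepsilon .
$$

This implies $1-32\varepsilon\le1-36\varepsilon$, which is false. So each string serves at most $T$ regular sets. By (10), at least $\rho^{-M}/(2T)\ge(\rho^{-3/4}/8)^M$ strings are used. By (7), one of them has length at least $cM\log H\ge c\,\Gamma\varepsilon^{-2}\log^2\Gamma$. ∎

### A.4 Proof of Proposition 4

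Consider a part with $n\ge\Lambda$ instances and objective $p$, and work in the span of its features. Put

$$
\boldsymbol\psi_i=\sqrt{\Lambda/n}\,(y_i\phi(\boldsymbol x_i),-1),\qquad\mathbf T=\mathbf I+\sum_i\boldsymbol\psi_i\boldsymbol\psi_i^\top,\qquad\mathbf U_i=\mathbf T^{-1/2}\boldsymbol\psi_i\boldsymbol\psi_i^\top\mathbf T^{-1/2}.
$$

Then $\operatorname{tr}\mathbf U_i\le\delta=2\Lambda/n$ and $\mathbf U=\sum_i\mathbf U_i\preceq\mathbf I$.

Pair the instances. To the pair $\{i,i'\}$ assign $2\operatorname{diag}(\mathbf U_i,\mathbf U_{i'})$ or $2\operatorname{diag}(\mathbf U_{i'},\mathbf U_i)$, independently and with equal probability. Add deterministic positive semidefinite matrices, each of trace at most $4\delta$, that sum to $\operatorname{diag}(\mathbf I-\mathbf U,\mathbf I-\mathbf U)$. Fact 5 gives a halving whose signs satisfy

$$
\mathbf I\pm\sum_i\sigma_i\mathbf U_i\preceq(1+2\sqrt\delta)^2\,\mathbf I .
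$$

For $\widetilde{\boldsymbol w}=(\boldsymbol w,1)$, inequality (1) gives $\widetilde{\boldsymbol w}^\top\mathbf T\widetilde{\boldsymbol w}=2p(\boldsymbol w)+1\le6p(\boldsymbol w)$. By (6), the distortion of this halving is at most $12(\sqrt\delta+\delta)\le C\sqrt{\Lambda/n}$. Summing over the levels as in Appendix A.2 gives total distortion at most $C\sqrt{\Lambda/m}$, which proves the proposition. ∎
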